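# A Converse for Distortion-Based Secrecy with Side Information, and the Exact Log-Loss Region for an Erasure Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless source is compressed into a public message. A legitimate receiver and an eavesdropper each estimate the source from the message and their own side information, and both are judged by distortion. Song, Cuff and Poor gave an inner bound for this system and left its optimality open. A single-letter outer bound is derived here for arbitrary finite sources and side information. It determines the whole region when both distortions are logarithmic losses and the eavesdropper observes the source through an erasure channel. If either decoder has erasure side information and the eavesdropper's loss is logarithmic, the optimal secrecy at the Wyner-Ziv rate is found for a general distortion measure at the legitimate receiver. The lossless example with a binary erasure channel and a binary symmetric channel is solved for logarithmic loss and for squared error. For Hamming distortion, the inner bound in that example is within a factor of two of the optimum and is asymptotically exact for small crossover probability, but it is not always tight.

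## I. Introduction

Source coding with side information at a legitimate receiver and at an eavesdropper is well understood when secrecy is measured by equivocation [2], [3], [4]. Following [5] and [6], Song, Cuff and Poor [1] measured it instead by the least distortion that the eavesdropper can attain. They showed that a superposition code can force a positive distortion even on an eavesdropper with the stronger side information. Their outer bound lets the eavesdropper discard the message, so it can be tight only when the message is useless to her. To our knowledge, no better outer bound has been published.

The usual converse argument fails here. It produces an auxiliary variable that contains part of the legitimate receiver's side information, and the eavesdropper cannot base an estimate on that variable. A small equivocation does not imply a small distortion either, since a secret key of arbitrarily small rate can force the maximum distortion [6]. This holds even for logarithmic loss, which in this system measures the sum of the conditional entropies of the individual letters.

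How much distortion can be forced when the message must reveal something? We prove an outer bound for all finite sources and side information (Theorem 1) and obtain the following answers.

- If the eavesdropper sees a random subset of the source letters and both decoders use logarithmic loss, the whole region is determined for every source and every side information at the legitimate receiver (Theorem 2 and Proposition 1).
- If either decoder has erasure side information and the eavesdropper uses logarithmic loss, the optimal secrecy at the Wyner-Ziv rate is determined for a general distortion measure at the legitimate receiver (Theorem 3 and Proposition 1).
- The lossless binary example of [1], with erasure probability $\alpha$ and crossover probability $\beta$, is solved for logarithmic loss and squared error. Its optimal Hamming distortion is $(e+o(1))\beta^{1/(1-\alpha)}$ as $\beta\to0$, where the earlier outer bound gave $\beta$ (Theorem 4). At the parameters for which [1] plots a gap, the optimal Hamming distortion for a uniform source lies strictly between the two bounds of [1] (Theorem 5).

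The region for general distortion measures and side information is not determined here.

The proof introduces two fictitious receivers, a weakened eavesdropper and a strengthened legitimate receiver, and compares the four receivers around a closed cycle. Its ingredients have precedents. Lemma 1 is the identity of Csiszár and Körner [7], and fictitious receivers in converses were developed by Gohari and Nair [8]. Lemma 2 is a finite-difference form of the area theorems [9], [10]. Bustin and Shamai [11] used the related I-MMSE formula to bound the estimation error of a code at a second receiver. Logarithmic loss was studied in multiterminal source coding in [12].

For the binary example, the closest results are those of Samorodnitsky [13] and of Kougang-Yombi and Hązła [14]. They bound the block equivocation of an erasure-decodable code on a binary symmetric channel, whereas we bound the per-letter distortion. Linear codes obey stronger restrictions [15], [16]. Our converse applies to all encoders, including stochastic ones.

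## II. Preliminaries

### A. Notation

Logarithms are natural. All alphabets are finite, except possibly those of the reconstructions. The source letter $X$ has a fixed distribution of full support. For a sequence $Y^n$, we write $Y_{<i}$ and $Y_{>i}$ for the letters before and after position $i$.

An *auxiliary variable* $U$ is any finite random variable jointly distributed with $X$, and $\pi_U=P_{X|U}(\cdot|U)$ is its random posterior. A channel with input $X$ is named by its output. Whenever an auxiliary variable $U$ and a channel $Y$ appear together, $U-X-Y$ is a Markov chain.

We write $U\preceq V$ if the law of $(U,X)$ can be realized with $U-V-X$, and we then use such a realization. For channels, $Y'\preceq Y$ means that $Y'$ is a degraded version of $Y$. All erasure channels in the hypotheses below have erasure probability strictly between $0$ and $1$.

### B. Convexity

**Property 1.**

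(a) If $\varphi$ is concave and $U\preceq V$, then $\mathbb E\varphi(\pi_V)\le\mathbb E\varphi(\pi_U)$.

(b) Let $\varphi_1,\dots,\varphi_m$ be continuous. As $(U,V)$ ranges over the pairs with $U\preceq V$, the vectors $(\mathbb E\varphi_l(\pi_U),\mathbb E\varphi_l(\pi_V))_{l\le m}$ form a compact convex set. The same holds with $V$ fixed.

(c) Let $\mathcal C\subset\mathbb R^{1+m}$ be compact and convex. Suppose that for every $s\in[0,\infty)^m$ some $z\in\mathcal C$ satisfies $z_0+\sum_l s_lz_l\ge0$. Then $\mathcal C$ contains a point whose coordinates are all nonnegative.

*Proof.* Part (a) is Jensen's inequality. Part (b) follows from time-sharing and the support lemma [17, App. C]. If (c) failed, separating $\mathcal C$ from the nonnegative orthant would give $a\ge0$ with $\max_{z\in\mathcal C}\langle a,z\rangle<0$. This remains true after a small increase of $a_0$. Division by $a_0$ then contradicts the hypothesis. ∎

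### C. Comparison Lemmas

Let $X^n$ be i.i.d. and let $M$ be any finite random variable generated from $X^n$. For a channel $Y$, generate $Y^n$ memorylessly from $X^n$, conditionally independently of $M$, and put
$$F(Y)=\tfrac1n I(X^n;Y^n|M).$$
Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. For two channels define
$$U[Y,Y']=(T,M,Y_{<T},Y'_{>T}),\qquad U[Y]=U[Y,Y].$$
These are auxiliary variables for $X=X_T$. Degrading each letter separately shows that
$$Y_1\preceq Y_2,\ \ Y_1'\preceq Y_2'\quad\Longrightarrow\quad U[Y_1,Y_1']\preceq U[Y_2,Y_2'].\tag{1}$$

**Lemma 1 (Telescoping, [7]).** For any two channels, with $U=U[Y,Y']$,
$$F(Y)-F(Y')=I(X;Y|U)-I(X;Y'|U).$$

*Proof.* Put $O_i=(Y_{<i},Y'_{>i})$. By the chain rule and memorylessness,
$$I(X^n;O_i,Y_i|M)-I(X^n;O_i,Y_i'|M)=I(X_i;Y_i|M,O_i)-I(X_i;Y_i'|M,O_i).$$
The sum of the left sides over $i$ telescopes to $nF(Y)-nF(Y')$. ∎

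**Lemma 2 (Degraded channels).** Let $Y'\preceq Y$ and $\Phi(U)=I(X;Y|U)-I(X;Y'|U)$. Then $\Phi(U)$ is the expectation of a concave function of $\pi_U$, and
$$\Phi(U[Y])\le F(Y)-F(Y')\le\Phi(U[Y']).$$

*Proof.* Realize the channels with $X-Y-Y'$. Then $I(X;Y)-I(X;Y')=H(Y|Y')-H(Y|X,Y')$, which is concave in the law of $X$. By (1), $U[Y']\preceq U[Y,Y']\preceq U[Y]$. Apply Lemma 1 and Property 1(a). ∎

## III. Problem Setup and Main Results

### A. Problem Setup

The sequences $(X^n,B^n,W^n)$ are i.i.d. according to $P_{XBW}$. The system of [1] has three parts:

- a possibly stochastic encoder, which maps $X^n$ to a message $M$ with at most $e^{nR}$ values;
- a legitimate receiver, which forms $\hat X^n$ from $(M,B^n)$;
- an eavesdropper, who knows the code and forms $Z^n$ from $(M,W^n)$.

The distortion measures $d_b$ and $d_w$ are averaged over the $n$ letters. Each is either a finite-valued measure on a finite reconstruction alphabet, squared error for a binary source, or a logarithmic loss. Under *logarithmic loss on* $S=f(X)$, a reconstruction is a distribution $z$ on the alphabet of $S$, and the distortion is $-\log z(f(x))$.

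**Definition 1.** A triple $(R,D_b,D_w)$ is achievable if some sequence of rate-$R$ codes satisfies
$$\limsup_n\mathbb E\,d_b(X^n,\hat X^n)\le D_b,\qquad \liminf_n\min_{P_{Z^n|MW^n}}\mathbb E\,d_w(X^n,Z^n)\ge D_w.$$
The region $\mathcal R$ is the closure of the set of achievable triples.

**Definition 2.** The optimal lossless secrecy $D^*$ is the supremum of the values $D_w$ achievable, at any rate, with $\mathbb P[\hat X^n\ne X^n]\to0$.

Define the single-letter risks
$$\ell_b(V)=\min_{\hat x(\cdot)}\mathbb E\,d_b(X,\hat x(V,B)),\qquad \ell_w(U)=\min_{z(\cdot)}\mathbb E\,d_w(X,z(U,W)).$$
Each is the expectation of a continuous concave function of the posterior. Under logarithmic loss on $S$, $\ell_w(U)=H(S|U,W)$. For a given encoder, the best distortions of the two decoders are exactly $\ell_b(U[B])$ and $\ell_w(U[W])$.

We also use
$$G(U)=I(X;B|U)-I(X;W|U),\qquad K(V)=H(X|V,B).$$
Thus $I(V;X|B)=H(X|B)-K(V)$. For $U\preceq V$,
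$$G(U)-G(V)=I(V;B|U)-I(V;W|U).\tag{2}$$

### B. Less Noisy and More Capable Side Information

We use the usual channel orderings, which range over all input distributions.

**Definition 3.** The channel $Y$ is *less noisy* than $Y'$ if $I(V;Y)\ge I(V;Y')$ for every joint law of $(V,X)$. It is *more capable* than $Y'$ if $I(X;Y)\ge I(X;Y')$ for every law of $X$.

The source has full support, so any joint law of $(V,X)$ can occur conditionally on a rare value of $U$. Hence $W$ fails to be less noisy than $B$ exactly when (2) is positive for some $U\preceq V$. Likewise, $W$ fails to be more capable than $B$ exactly when $G(U)>0$ for some $U$.

### C. The Known Inner Bound

Let $\mathcal R_0$ be the set of triples for which some $U\preceq V$ satisfies
$$R\ge I(V;X|B),\quad D_b\ge\ell_b(V),\quad D_w\le\ell_w(U),\quad I(V;B|U)\ge I(V;W|U).\tag{3}$$
Also let
$$D_0=\max\{\ell_w(U):G(U)\ge0\}.$$

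Theorem 1 of [1] states that a triple is achievable if (3) holds with its first and last inequalities strict. Corollary 2 of [1] states that, if $G(U)>0$, the distortion $\ell_w(U)$ can be forced under lossless compression at every rate above $H(X|B)$.

We need these results only for finite reconstruction alphabets. For logarithmic loss, compactness gives a finite set of strictly positive distributions such that every distribution is within relative entropy $\epsilon$ of one of them. Restricting the reconstructions to this set changes every risk by at most $\epsilon$, for one letter or for a block. A finite grid does the same for squared error.

Time-sharing with a small amount of a strictly feasible choice makes the secrecy inequality strict. Therefore
$$\mathcal R_0\subseteq\mathcal R\quad\text{if $W$ is not less noisy than $B$},\tag{4}$$
$$D_0\le D^*\quad\text{if $W$ is not more capable than $B$}.\tag{5}$$

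### D. Main Converse Result

**Theorem 1.** Let $E\preceq W$ be any channel such that $B$ is less noisy than $E$. A constant $E$ always qualifies. Put
$$J(U)=I(X;W|U)-I(X;E|U).$$
If $(R,D_b,D_w)\in\mathcal R$, then there are auxiliary variables $U_0$, $V_0$ and a pair $U\preceq V$ such that
$$R\ge I(V;X|B),\quad D_b\ge\ell_b(V_0),\quad D_w\le\ell_w(U_0),\quad I(V;B|U)\ge I(V;W|U),\tag{6}$$
$$H(X|V_0,B)=H(X|V,B),\qquad J(U_0)\le J(U).\tag{7}$$

The proof is in Section IV-A.

The conditions (6) are those of the inner bound, except that $U_0$ and $V_0$ appear in the distortion constraints. These variables represent what each decoder learns about one letter from the message and from its side information at the other positions. By (7), a superposition pair matches or improves on each of them in one information measure. The two bounds meet when these measures determine the distortions.

### E. Erasure Side Information

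In the next theorem, the eavesdropper has seen a random sample of an attribute $S$ of the source and wants to infer its remaining values.

**Theorem 2.** Let $S=f(X)$ and $W=(E,\tilde S)$. Here $\tilde S$ is $S$ passed through an independent erasure channel, and $E$ is any channel such that $B$ is less noisy than $E$. Let $d_b$ be logarithmic loss on $X$, and let $d_w$ be logarithmic loss on $S$. If $W$ is not less noisy than $B$, then $\mathcal R$ consists exactly of the triples satisfying
$$R\ge I(V;X|B),\quad D_b\ge H(X|V,B),\quad D_w\le H(S|U,W),\quad I(V;B|U)\ge I(V;W|U)$$
for some $U\preceq V$.

*Proof.* Achievability is (4). If the erasure probability is $\epsilon$, then every auxiliary variable satisfies
$$J(U)=(1-\epsilon)H(S|U,E),\qquad \ell_w(U)=\epsilon H(S|U,E).$$
Thus (7) gives $\ell_b(V_0)=\ell_b(V)$ and $\ell_w(U_0)\le\ell_w(U)$, so (6) implies (3). ∎

With $S=X$ and $E$ constant, this is the case of an erasure eavesdropper. Proposition 1 below treats the excluded case in which $W$ is less noisy than $B$.

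At the Wyner-Ziv rate [18]
$$R_{WZ}(D_b)=\min\{I(V;X|B):\ell_b(V)\le D_b\},$$
the measure $d_b$ need not be logarithmic, and the erasures may be at either decoder.

**Theorem 3.** Suppose that one of $B$ and $W$ is $X$ passed through an erasure channel, and that $W$ is not less noisy than $B$. Let $d_w$ be logarithmic loss on $X$. For any $d_b$ and any attainable $D_b$, the triple $(R_{WZ}(D_b),D_b,D_w)$ belongs to $\mathcal R$ if and only if it belongs to $\mathcal R_0$.

The proof is in Section IV-B. The erasure assumption enters only through the following lemma.

**Lemma 3.** Suppose that one of $B$ and $W$ is $X$ passed through an erasure channel. If $G(U)\ge\gamma$ and $I(X;W|U)\ge I(X;W|U')$, then some $\bar U\in\{U,U'\}$ satisfies
$$G(\bar U)\ge\gamma,\qquad H(X|\bar U,W)\ge H(X|U',W).$$

*Proof.* If $W$ is the erasure channel, then $H(X|\cdot,W)$ is a positive multiple of $I(X;W|\cdot)$, and $U$ works. If $B$ is the erasure channel, with erasure probability $\alpha$, then
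$$(1-\alpha)H(X|\cdot,W)=G(\cdot)+\alpha I(X;W|\cdot).$$
When $G(U')\ge\gamma$, take $U'$. Otherwise $G(U)>G(U')$, and the identity shows that $U$ works. ∎

### F. Less Noisy Side Information at the Eavesdropper

**Proposition 1.** Let $W$ be less noisy than $B$, and let $d_w$ be logarithmic loss on $S=f(X)$. For any $d_b$, the region $\mathcal R$ is given by (3) with $U=V$.

*Proof.* For the converse take $V=U[B]$. The legitimate receiver's distortion is at least $\ell_b(V)$, and
$$R\ge\tfrac1nI(X^n;M|B^n)\ge H(X|B)-\tfrac1n\sum_iH(X_i|M,B^n)=I(U[B];X|B).\tag{8}$$
In $H(S_i|M,W^n)$, replace $W_j$ by $B_j$ for each $j\ne i$, one position at a time. Given $M$ and the other observations, $S_i-X_j-(B_j,W_j)$ is a Markov chain. Since $W$ is less noisy, no replacement decreases the entropy. The eavesdropper's distortion is therefore at most $H(S|V,W)$. Property 1(b) allows passage to the limit.

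For achievability, use the standard Wyner-Ziv code [17], [18]. Its message is a function of the index $L$ of a codeword, which is jointly typical with $X^n$ with high probability. The codebook has rate arbitrarily close to $I(X;V)$. Up to arbitrarily small multiples of $n$,
$$H(X^n,W^n|L)\ge nH(X,W|V),\qquad H(W^n|L)\le nH(W|V),$$
$$H(X^n|L,S^n,W^n)\le nH(X|V,S,W).$$
The first bound uses the size of the codebook, and the other two use typicality and subadditivity. Subtracting the last two from the first gives, to the same accuracy,
$$\sum_iH(S_i|M,W^n)\ge H(S^n|L,W^n)\ge nH(S|V,W).\qquad∎$$

### G. Lossless Compression

**Corollary 1.** Let $J^*=\max\{I(X;W|U):G(U)\ge0\}$. For every source, side information and $d_w$,
$$D^*\le\max\{\ell_w(U_0):I(X;W|U_0)\le J^*\}.$$

*Proof.* A lossless scheme achieves $D_b=0$ under Hamming distortion. Apply Theorem 1 with $E$ constant. Since $\ell_b(V_0)=0$, we have $H(X|V,B)=H(X|V_0,B)=0$. Hence
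$$G(U)\ge G(V)=H(X|V,W)-H(X|V,B)\ge0,$$
and so $I(X;W|U_0)\le I(X;W|U)\le J^*$. ∎

**Corollary 2.** Suppose that $W$ is not more capable than $B$.

(a) If one of $B$ and $W$ is $X$ passed through an erasure channel and $d_w$ is logarithmic loss on $X$, then $D^*=D_0$.

(b) If $P_{W|X}$ has positive entries and distinct rows and $d_w$ is Hamming distortion, then $D_0\le D^*\le CD_0$, where $C$ depends only on $P_{W|X}$.

*Proof.* The lower bounds are (5). Let $U_0$ attain the maximum in Corollary 1, and let $U$ attain $J^*$. Part (a) follows from Lemma 3 with $\gamma=0$ and $U'=U_0$.

For (b), denote the rows of $P_{W|X}$ by $P_x$. Let $a$ be the least entry, $b$ the largest relative entropy between rows, and $\Delta$ the least total variation distance between different rows. For an input law $\pi$, put $m(\pi)=1-\max_x\pi(x)$.

The error probability of the best guess from $W$ lies between $a\,m(\pi)$ and $m(\pi)$. If $x^*$ is a most likely input, then $I_\pi(X;W)\le\sum_x\pi(x)D(P_x\|P_{x^*})\le b\,m(\pi)$. By Pinsker's inequality and the triangle inequality,
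$$I_\pi(X;W)\ge\tfrac12\sum_{x,x'}\pi(x)\pi(x')\|P_x-P_{x'}\|_{TV}^2\ge\tfrac12\Delta^2m(\pi).$$
Thus $\ell_w(U_0)\le2J^*/\Delta^2\le\frac{2b}{a\Delta^2}\,\ell_w(U)\le\frac{2b}{a\Delta^2}D_0$. ∎

## IV. Proof of the Converse

For $s,t\in[0,1]$ we introduce two channels.

- The *weakened eavesdropper* $W^{[s]}$ observes $E$ with probability $s$ and $W$ otherwise.
- The *strengthened receiver* $B^{[t]}$ observes $X$ with probability $t$ and $B$ otherwise.

In each case, the choice is independent of $X$ and is included in the output. Then $W^{[s]}\preceq W$ and $B\preceq B^{[t]}$. For every auxiliary variable,
$$I(X;W^{[s]}|U)=I(X;W|U)-sJ(U),\qquad I(X;B^{[t]}|U)=I(X;B|U)+tK(U).\tag{9}$$

### A. Proof of Theorem 1

Fix a code of any block length. Put
$$U_0=U[W],\quad V_0=U[B],\quad J_0=J(U_0),\quad K_0=K(V_0).$$
The eavesdropper's distortion is $\ell_w(U_0)$, and the legitimate receiver's distortion is at least $\ell_b(V_0)$. The bound (8) holds for every code and gives $R\ge H(X|B)-K_0$.

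It suffices to find $U\preceq V$ with
$$G(U)\ge G(V),\qquad J(U)\ge J_0,\qquad K(V)=K_0.\tag{10}$$
Then (6) and (7) hold for this code, and Property 1(b) carries them to every point of $\mathcal R$.

**The cycle.** Fix $s,t\in[0,1]$. Lemma 2 and (9) give
$$F(W)-F(W^{[s]})\ge sJ_0,\qquad F(B^{[t]})-F(B)\le tK_0.\tag{11}$$
Now compare each fictitious receiver with the opposite real one. Put
$$U=U[B,W^{[s]}],\qquad V=U[B^{[t]},W].$$
Since $B\preceq B^{[t]}$ and $W^{[s]}\preceq W$, relation (1) gives $U\preceq V$. This is the Markov chain required by the inner bound. Lemma 1 and (9) give
$$F(B)-F(W^{[s]})=G(U)+sJ(U),\qquad F(B^{[t]})-F(W)=G(V)+tK(V).\tag{12}$$
The difference of the two left sides in (12) equals the difference of the two left sides in (11). Therefore
$$G(U)-G(V)+s\,[J(U)-J_0]+t\,[K_0-K(V)]\ge0.\tag{13}$$

**Larger multipliers.** We claim that for all $s,t\ge0$, some pair $U\preceq V$ satisfies (13). Start with the pair constructed for $\min(s,1)$ and $\min(t,1)$.

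If $s>1$, replace $U$ by a constant. At multiplier $1$, the terms of (13) that involve $U$ are
$$G(U)+J(U)=I(X;B)-I(X;E)-[I(U;B)-I(U;E)].$$
Since $B$ is less noisy than $E$, the replacement does not decrease them. After it, $J(U)\ge J_0$ by concavity, so the multiplier can be raised from $1$ to $s$.

If $t>1$, replace $V$ by $X$. At multiplier $1$, the terms that involve $V$ are
$$-G(V)-K(V)=-H(X|V,W),$$
and the replacement does not decrease them. After it, $K(V)=0\le K_0$, so the multiplier can be raised from $1$ to $t$.

Both replacements preserve $U\preceq V$, which proves the claim.

**Removing the multipliers.** By Property 1(b), the vectors
$$\big(G(U)-G(V),\ J(U)-J_0,\ K_0-K(V)\big),\qquad U\preceq V,$$
form a compact convex set. By the claim and Property 1(c), some pair makes all three coordinates nonnegative.

The pair of constants has $G(U)=G(V)$, $J(U)\ge J_0$ and $K(V)=H(X|B)\ge K_0$. Time-sharing between these two pairs gives $K(V)=K_0$ and preserves the other two inequalities. This proves (10). ∎

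### B. Proof of Theorem 3

Achievability is (4). For the converse take $E$ constant, so that $J(\cdot)=I(X;W|\cdot)$. The idea is that, at the Wyner-Ziv rate, a single $V$ can serve for every value of $s$.

Consider a sequence of codes approaching the triple $(R_{WZ}(D_b),D_b,D_w)$. For one of them, with rate $R'$, put $K_0=K(U[B])$ and
$$\eta=K_0-\tfrac1nH(X^n|M,B^n)=K_0-F(X)+F(B).$$
The two inequalities in (8) give
$$0\le\eta\le R'-I(U[B];X|B)\le R'-R_{WZ}\big(\ell_b(U[B])\big).$$
The function $R_{WZ}$ is nonincreasing, and it is lower semicontinuous by Property 1(b). Hence $\eta\to0$ along the sequence.

**Choice of $V$.** Fix $\tau\in(0,1)$ and put
$$B^+=B^{[1-\tau]},\qquad V=U[B^+],\qquad U'=U[W^{[\tau]}].$$
The channel $B$ and all channels $W^{[s]}$ with $s\ge\tau$ are degraded versions of $B^+$. In particular, $U[B]\preceq V$ and $U'\preceq V$. Two applications of Lemma 2 give
$$K_0-\eta=[F(X)-F(B^+)]+[F(B^+)-F(B)]\le\tau K(V)+(1-\tau)K_0.$$
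Thus $K(V)\ge K_0-\eta/\tau$. With (8) and Property 1(a), this gives
$$I(V;X|B)\le R'+\eta/\tau,\qquad \ell_b(V)\le\ell_b(U[B]).\tag{14}$$
Lemma 2 also gives
$$\begin{aligned}F(B)-F(W^{[\tau]})&=[F(B^+)-F(W^{[\tau]})]-[F(B^+)-F(B)]\\&\ge G(V)+\tau J(V)+(1-\tau)\,[K(V)-K_0]\\&\ge G(V)-\eta/\tau.\end{aligned}\tag{15}$$

**Choice of $U$.** For $s\in[\tau,1]$ let $U_s=U[B,W^{[s]}]$. By (1), $U_s\preceq V$. By Lemma 1, Lemma 2 and (15),
$$\begin{aligned}G(U_s)+sJ(U_s)&=[F(B)-F(W^{[\tau]})]+[F(W^{[\tau]})-F(W^{[s]})]\\&\ge G(V)-\eta/\tau+(s-\tau)J(U').\end{aligned}$$
Put $\xi=\eta/\tau+\tau\log|\mathcal X|$, and recall that $0\le J\le\log|\mathcal X|$. It follows that for every $s\ge0$, some $U\preceq V$ satisfies
$$G(U)-G(V)+\xi+s\,[J(U)-J(U')]\ge0.$$
For $s\in[\tau,1]$ use $U_s$, and for $s<\tau$ use $U_\tau$. For $s>1$ use a constant, as in Section IV-A.

Property 1(b) with $V$ fixed and Property 1(c) now give $U\preceq V$ with $G(U)\ge G(V)-\xi$ and $J(U)\ge J(U')$. By Lemma 3, some $\bar U\preceq V$ satisfies
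$$G(\bar U)\ge G(V)-\xi,\qquad H(X|\bar U,W)\ge H(X|U',W)\ge\ell_w(U[W]).\tag{16}$$
The last inequality holds because $U'\preceq U[W]$.

Pass to the limit along the sequence of codes, and then let $\tau\to0$. By Property 1(b), (14) and (16) yield a pair satisfying (3). ∎

## V. Example

We return to the lossless example of [1]. The source is $\mathrm{Bern}(p)$ with $0<p\le\frac12$. The channel $B$ is a binary erasure channel with parameter $\alpha\in(0,1)$, and $W$ is a binary symmetric channel with parameter $\beta\in(0,\frac12)$.

Let $h$ be the binary entropy function in nats, and write $a*b=a(1-b)+b(1-a)$. A posterior is now a number $\pi\in[0,1]$. Put
$$j(\pi)=h(\pi*\beta)-h(\beta),\qquad g(\pi)=(1-\alpha)h(\pi)-j(\pi).$$
Then $I(X;W|U)=\mathbb E\,j(\pi_U)$ and $G(U)=\mathbb E\,g(\pi_U)$.

Mrs. Gerber's Lemma [19] states that $j(\pi)$ is a convex function of $h(\pi)$. Since $j/h$ is positive on $(0,\frac12]$ and tends to $0$ at the origin, this ratio is strictly increasing there. Let $\delta_0$ be the largest number in $(0,\frac12]$ with $g(\delta_0)\ge0$. Then $g>0$ on $(0,\delta_0)$.

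**Theorem 4.** Let $\delta=\min(p,\delta_0)$.

(a) Under logarithmic loss, $D^*=h(\delta)+h(\beta)-h(\delta*\beta)$.

(b) Under squared error,
$$D^*=\frac{\delta(1-\delta)\,\beta(1-\beta)}{(\delta*\beta)(1-\delta*\beta)}.$$

(c) Under Hamming distortion, $D^*=\min(p,\beta)$ if $\delta_0\ge\min(p,\beta)$. Otherwise
$$\delta_0\le D^*\le\beta\,\frac{j(\delta_0)}{j(\beta)}\le2\delta_0.\tag{17}$$
For fixed $\alpha$ and $p$, $D^*=(e+o(1))\,\beta^{1/(1-\alpha)}$ as $\beta\to0$.

*Proof.* Write $\ell_w(U)=\mathbb E\,\ell(\pi_U)$. In all three cases, $\ell$ is concave and symmetric about $\frac12$, hence nondecreasing on $[0,\frac12]$.

For achievability take $0<\delta'<\delta$ and a binary $U$ with posteriors $\delta'$ and $1-\delta'$. Such a $U$ exists because $\delta'<p$, and $G(U)=g(\delta')>0$. Letting $\delta'\to\delta$ in (5) gives $D^*\ge\ell(\delta)$.

For the converse, let $G(U)\ge0$ and choose $x\in[0,\frac12]$ with $j(x)=\mathbb E\,j(\pi_U)$. Concavity of $j$ gives $x\le p$. By Mrs. Gerber's Lemma, $h$ is a concave function of $j$, so $\mathbb E\,h(\pi_U)\le h(x)$. Therefore $g(x)\ge G(U)\ge0$, which gives $x\le\delta_0$. Hence
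$$J^*\le j(\delta).\tag{18}$$
If $\ell$ is a concave function of $j$, then Corollary 1, (18) and Jensen's inequality give $D^*\le\ell(\delta)$.

(a) Here $\ell=h-j$, which is a concave function of $j$.

(b) Put $q=\pi*\beta$ and $\theta=1-2\beta$. Since $q(1-q)=\beta(1-\beta)+\theta^2\pi(1-\pi)$,
$$\ell(\pi)=\frac{\pi(1-\pi)\beta(1-\beta)}{q(1-q)}=\frac{\beta(1-\beta)}{\theta^2}\Big(1-\frac{\beta(1-\beta)}{q(1-q)}\Big).$$
It suffices to show that $1/(q(1-q))$ is a convex function of $h(q)$ for $q<\frac12$. With $y=\log\frac{1-q}{q}$, its derivative with respect to $h(q)$ is
$$-\frac{16\sinh(y/2)\cosh^3(y/2)}{y}.$$
This is decreasing in $y$, and therefore increasing in $h(q)$.

(c) Here $\ell(\pi)=\min(\pi,1-\pi,\beta)$. The first case follows from $\ell(\delta)\le D^*\le\ell(p)$, as in [1].

In the other case, $\delta=\delta_0<\beta$. Concavity and symmetry of $j$ give $\ell(\pi)\le\beta j(\pi)/j(\beta)$ for all $\pi$. Corollary 1 and (18) then give the middle inequality of (17).

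Next, $j(\delta_0)\le\delta_0\theta h'(\beta)$ by concavity. Also, $j(\beta)$ equals $\beta\theta$ times the average of $h'$ over $[\beta,\beta*\beta]$. The function $h'(q)=2\operatorname{artanh}(1-2q)$ is convex on that interval, so the average is at least its value at the midpoint. Thus
$$\frac{\beta\,j(\delta_0)}{\delta_0\,j(\beta)}\le\frac{\operatorname{artanh}\theta}{\operatorname{artanh}\frac{\theta+\theta^2}{2}}.\tag{19}$$
The right side tends to $1$ as $\beta\to0$. It is always at most $2$, because
$$\tanh\big(\tfrac12\operatorname{artanh}\theta\big)=\frac{\theta}{1+\sqrt{1-\theta^2}}\le\frac{\theta}{2-\theta}\le\frac{\theta+\theta^2}{2}.$$

It remains to estimate $\delta_0$ as $\beta\to0$. Since $j(\beta)/h(\beta)\to1$, eventually $\delta_0<\beta<p$ and $g(\delta_0)=0$. Dividing this equation by $\delta_0$ and using the mean value theorem gives
$$(1-\alpha)\log\frac{e}{\delta_0}=\log\frac1\zeta+o(1)\qquad\text{for some }\zeta\in[\beta,\beta+\delta_0].$$
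As $\zeta\le2\beta$, we get $\delta_0=O(\beta^{1/(1-\alpha)})=o(\beta)$. Hence $\zeta/\beta\to1$ and $\delta_0=(e+o(1))\beta^{1/(1-\alpha)}$. Together with (17) and (19), this proves the last assertion. ∎

The gap in (17) cannot always be closed from above. We show this at the parameters for which the two bounds plotted in [1] differ.

**Theorem 5.** Let $\alpha=0.4$, $\beta=0.04$ and $\delta_0<p\le\frac12$. Under Hamming distortion,
$$0.034<D_0=\delta_0<D^*<0.0348.$$
For comparison, the outer bound of [1] equals $0.04$ when $p\ge0.04$.

*Proof.* Write $\delta=\delta_0$ and $q=\delta*\beta$. Direct evaluation gives $g(0.034)>0>g(0.0342)$, so $0.034<\delta<0.0342$. The upper bound then follows from (17), since $j(0.0342)<0.0895$ and $j(0.04)>0.1029$.

**The single-letter optimum.** On $(0,\beta]$ we have
$$\pi(1-\pi)g''(\pi)=-0.6+\frac{\theta^2\pi(1-\pi)}{\beta(1-\beta)+\theta^2\pi(1-\pi)}<0.$$
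Thus $g$ is concave on $[0,\beta]$, and $\lambda=-g'(\delta)$ is positive. On $[\beta,\frac12]$, the function $g=-h\cdot(j/h-0.6)$ is decreasing, because both factors are positive and increasing. Hence $g(\pi)\le\lambda(\delta-\ell(\pi))$ for all $\pi$. It follows that $G(U)\ge0$ implies $\ell_w(U)\le\delta$, and so $D_0=\delta$.

**A posterior on blocks.** Let $P=\mathrm{Bern}(\delta)^k$, and let $\mathbf 1$ be the point mass at the all-ones word. Put
$$\nu=(1-r)P+r\,\mathbf 1,\qquad r=\frac1{100}\Big(\frac{q}{1-\beta}\Big)^k.$$
Every letter has mean $\mu=\delta+r(1-\delta)$ under $\nu$.

For $Y\in\{B,W\}$, let $\nu_Y$ and $P_Y$ be the laws of $Y^k$ under these two inputs, and put $A_Y=D(\nu_Y\|P_Y)$. Let $L_Y$ be the likelihood ratio, relative to $P_Y$, of the output of the all-ones word. Then
$$A_Y=\mathbb E_{P_Y}\,\psi\big(r(L_Y-1)\big),\qquad \psi(x)=(1+x)\log(1+x)-x\ge0.$$

By the choice of $r$, $rL_W\le0.01$ everywhere, with equality at the all-ones output. Since also $r\le0.01$, the posterior weight of the component $\mathbf 1$ given $W^k$ is at most $0.01$. Consequently,
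$$\mathbb P_\nu[X_i=1|W^k]\le\frac{\delta(1-\beta)}{q}+0.01<\frac12.$$
The eavesdropper's best guess is therefore always $0$, and her distortion under $\nu$ is $\mu$.

Let $G_\nu=I_\nu(X^k;B^k)-I_\nu(X^k;W^k)$. We use $H(\nu_Y)=-\mathbb E_{\nu_Y}\log P_Y-A_Y$, in which the first term depends only on the letter means. Since $g(\delta)=0$, this gives
$$G_\nu=-k\lambda(\mu-\delta)+A_W-A_B.\tag{20}$$

The all-ones output alone gives $A_W\ge q^k\psi(0.005)$ for large $k$. On the other hand, $\psi(x)\le c|x|^{5/4}$ for all $x\ge-1$, with an absolute constant $c$. Also $\mathbb E|L_B-1|^{5/4}\le2\,\mathbb EL_B^{5/4}$. Hence
$$A_B\le2c\,r^{5/4}\big(\alpha+(1-\alpha)\delta^{-1/4}\big)^k\le2c\,q^k\left(\frac{0.4\,q^{1/4}+0.6\,(q/\delta)^{1/4}}{0.96^{5/4}}\right)^k.$$
Since $q<0.072$ and $q/\delta<2.1$, the numerator in the last bracket is below $0.93$. The denominator exceeds $0.95$. So $A_W>A_B$ for large $k$. Fix such a $k$. By (20), we can choose $x$ with
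$$-(\mu-\delta)<x<\frac{G_\nu}{k\lambda}.\tag{21}$$

**The scheme.** For small $\omega>0$, put $\delta'=\delta+\omega x$ and define $p'$ by $p'*\delta'=p$. Since $p>\delta$, the number $p'$ stays bounded away from $0$ as $\omega\to0$. Generate $X^k=C\oplus N$, with $C$ and $N$ independent, in one of two modes.

- With probability $\omega$, $C$ is uniform and $N\sim\nu$.
- With probability $1-\omega$, $C\sim(\mathrm{Bern}(p')^k-\omega\,\mathrm{Unif})/(1-\omega)$ and $N\sim\mathrm{Bern}(\delta')^k$.

The second law of $C$ is a probability distribution for small $\omega$. The resulting law of $X^k$ is $\mathrm{Bern}(p)^k$.

Let $\hat U$ consist of the mode and $C$. By the symmetry of the two channels, a known shift changes neither the mutual informations nor the eavesdropper's risk. Therefore
$$\begin{aligned}\tfrac1k\big[I(X^k;B^k|\hat U)-I(X^k;W^k|\hat U)\big]&=\omega\,\frac{G_\nu}{k}+(1-\omega)g(\delta')\\&=\omega\Big(\frac{G_\nu}{k}-\lambda x\Big)+O(\omega^2).\end{aligned}$$
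The eavesdropper's per-letter risk given $(\hat U,W^k)$ is
$$\omega\mu+(1-\omega)\delta'=\delta+\omega(\mu-\delta+x)+O(\omega^2).$$
By (21), for small $\omega$ the first quantity is positive and the second exceeds $\delta$.

Apply [1, Cor. 2] to the source whose letters are blocks of length $k$, with auxiliary variable $\hat U$, and send any leftover letters uncoded. This forces a distortion above $\delta$ at every rate above $H(X|B)$. ∎

## VI. Conclusion

We have proved an outer bound for distortion-based secrecy that accounts for what the eavesdropper learns from the message. It determines the whole logarithmic-loss region for an erasure eavesdropper. The same method determines the optimal logarithmic-loss secrecy at the Wyner-Ziv rate when either decoder has erasure side information.

In the binary lossless example, the scheme of [1] is optimal for logarithmic loss and for squared error. For Hamming distortion it is asymptotically optimal as the crossover probability vanishes, but an auxiliary variable defined on blocks can do strictly better. The exact Hamming optimum remains open, as does the logarithmic-loss region above the Wyner-Ziv rate when only the legitimate receiver has erasure side information.

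## References

[1] E. C. Song, P. Cuff, and H. V. Poor, "A rate-distortion based secrecy system with side information at the decoders," *Proc. Allerton Conf.*, 2014. arXiv:1410.1002.

[2] V. Prabhakaran and K. Ramchandran, "On secure distributed source coding," *Proc. IEEE Inf. Theory Workshop*, 2007.

[3] D. Gündüz, E. Erkip, and H. V. Poor, "Secure lossless compression with side information," *Proc. IEEE Inf. Theory Workshop*, 2008.

[4] J. Villard and P. Piantanida, "Secure multiterminal source coding with side information at the eavesdropper," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] H. Yamamoto, "Rate-distortion theory for the Shannon cipher system," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[6] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

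[8] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[9] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[10] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[11] R. Bustin and S. Shamai, "MMSE of 'bad' codes," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[12] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[13] A. Samorodnitsky, "On the entropy of a noisy function," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[14] D. Kougang-Yombi and J. Hązła, "A quantitative version of more capable channel comparison," arXiv:2401.14214, 2024.

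[15] J. Hązła, A. Samorodnitsky, and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," *Proc. ACM STOC*, 2021.

[16] "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208, 2026.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[18] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[19] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
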